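# First Integrals of Quadratic Nonlinearities in $(u,u_s)$ and an Arithmetic Obstruction to Polynomial Lyapunov Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial functional can certify global stability of a quadratic Partial Differential Equation (PDE) only if its leading part is conserved by the nonlinearity. In the Partial Integral Equation (PIE) stability test, this requirement appears as an equality constraint. We study this constraint in every degree, on compactly supported states and with arbitrary distributions as kernels, for scalar 1D PDEs whose nonlinearity is a nonzero constant-coefficient quadratic form in $(u,u_s)$. Its solution space is finite-dimensional in each degree. For $u(u_s+\lambda u)$, we find all solutions, and the dimension in degree $d$ is the $d$th Catalan number. For $(u_s-au)(u_s-bu)$ with $a\ne b$, nonzero solutions exist if and only if $a/b$ is a positive rational number, and we compute their least degree. Solutions with polynomial kernels exist only for multiples of $uu_s$ and of $u_s^2$. We then give a family of globally exponentially stable parabolic PDEs, indexed by $a\in(0,1)$, that has no polynomial Lyapunov functional when $a$ is irrational. When $a=j/i$ with $i,j$ odd and coprime, it has one, and the least degree is $i-1$.

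## I. Introduction

This paper asks which nonlinearities allow global stability of a PDE to be proved with a polynomial Lyapunov Functional (LF). As motivation, take the modified Korteweg–de Vries (KdV) equation

$$u_t=-u_{sss}+u(6u_s+ru),\qquad u(t,0)=u(t,1)=u_s(t,1)=0. \tag{1}$$

Jagt, Seiler and Peet [1] test such systems by searching for $V(u)=\langle u,\mathcal Pu\rangle$, with $\mathcal P$ a Partial Integral (PI) operator. An equality constraint, $\mathcal K_{\rm lin}[\mathcal T^*\mathcal P\mathcal B]=0$, removes the cubic part of $\dot V$. Although $\mathcal P$ ranges over an infinite-dimensional algebra, their computations for (1) appear to approach functionals of the form

$$V(u)=C_0\int_0^1e^{rs/2}u^2\,ds+C_1\Big(\int_0^1e^{rs/3}u\,ds\Big)^2. \tag{2}$$

How many solutions does the equality constraint have? How many more appear if the degree of $V$ is raised, as proposed in [1]?

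Higher-degree PIE functionals with polynomial kernels have since been developed for local stability analysis [2]. For global stability of fluid flows, it is well understood that the leading part of $V$ must be conserved by advection, and one takes it to be a power of the energy [3], [4]. These works do not determine all admissible leading parts.

For ordinary differential equations, polynomial Lyapunov functions can fail to exist [5], even for globally exponentially stable quadratic fields [6], and their degree can be unbounded [7]. The closest precedent for our obstruction is a planar example of Bacciotti and Rosier [8, Prop. 5.2], in which an irrational parameter excludes polynomial certificates. These results concern particular finite-dimensional systems. For a PDE, each degree already contains infinitely many candidates, most of them nonlocal.

Conservation laws with a local density can be found by the classical multiplier method [9], which we also use. That method does not cover the multiple integrals that occur in PIE functionals. For these we use Chen's iterated integrals [10], together with the description of their invariants under linear maps through representation theory, as in Diehl and Reizenstein [11].

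For every nonzero constant-coefficient quadratic form in $(u,u_s)$, we decide whether a conserved polynomial exists, with no restriction on its kernel, and we find its least degree. For the nonlinearities in all three examples of [1], we list every conserved polynomial. To our knowledge, neither classification has appeared before.

## II. Problem Formulation

### A. Notation

For an open interval $J$, let $\mathcal D(J)$ be the space of real smooth functions with compact support in $J$, and put $\mathcal D:=\mathcal D((0,1))$. Norms and inner products without subscripts are those of $L_2[0,1]$. Sobolev spaces are denoted by $H^N$ and $W^{1,k}$. We write $F'(u)[h]$ for the derivative of a functional in the direction $h$. In algebraic expressions, $p$ stands for $u_s$.

### B. Objectives and Approach

We consider PDEs of the form

$$u_t=Au+q(u,u_s),\qquad q(u,p)=c_0u^2+c_1up+c_2p^2\not\equiv0, \tag{3}$$

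on $s\in[0,1]$. Here $c_0,c_1,c_2$ are real constants, and $A$ is a linear differential operator of order $N\ge2$ with smooth coefficients. The state lies in a subspace $X_B\subset H^N$ defined by linear homogeneous Boundary Conditions (BCs), so that $\mathcal D\subset X_B$. A classical solution is a solution in $C^1([0,T);X_B)$. As in [1], stability means a decay estimate along all classical solutions.

The form $q$ is of exactly one of three types:

$$c_0u^2,\qquad c_1u(p+\lambda u),\qquad c_2(p-au)(p-bu),$$

where $a,b\in\mathbb C$ are labelled so that $|a|\le|b|$.

Section III formulates the equality constraint in arbitrary degree. Section IV cuts the domain in two to relate nonlocal solutions to local ones, and describes the local ones. Section V derives the arithmetic criterion (Theorem 6). Section VI solves the constraint completely for the second type (Theorem 10). Section VII shows that the obstruction occurs in stable systems, and that the degree bound is attained (Theorem 11).

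## III. From Lyapunov Functionals to First Integrals

We use the distributed monomials $u^{\otimes d}$ of [1], allowing arbitrary distributions as coefficients.

**Definition 1 (First Integrals).** For $d\ge1$, let $\mathscr F_d(J)$ be the space of functionals $F(u)=\langle K,u^{\otimes d}\rangle$ on $\mathcal D(J)$, where $K$ is a real symmetric distribution on $J^d$. Define $\mathcal L:\mathscr F_d(J)\to\mathscr F_{d+1}(J)$ by

$$(\mathcal LF)(u):=F'(u)[q(u,u_s)].$$

The elements of its null space $\mathscr Z_d(J)$ are the *first integrals* of degree $d$. We call $F$ *local* if $K$ is supported on $\{s_1=\dots=s_d\}$. We say that $F$ has a *polynomial kernel* if, for some $n\geq 0$ and some polynomial $P$,

$$F(u)=\int_{s_1<\dots<s_d}P(s_1,\dots,s_d)\prod_{l=1}^d\partial_s^nu(s_l)\,ds_1\cdots ds_d. \tag{4}$$

By the Schwartz kernel theorem, every continuous homogeneous polynomial on $X_B$ restricts to an element of $\mathscr F_d((0,1))$. This includes continuous polynomials in the fundamental state $\partial_s^Nu\in L_2$.

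With $n=N$, (4) is the Functional-PI class of [2]. Lower derivatives of a test function are partial integrals of $\partial_s^nu$ with polynomial kernels. Taking $n>N$ therefore also covers polynomial multiplier terms.

**Definition 2 (Polynomial LF).** A *polynomial LF* for (3) is a continuous polynomial $V$ on $X_B$ such that $V(0)=0$, $V(u)>0$ for $u\ne0$, and

$$V'(u)[Au+q(u,u_s)]\le0\qquad\text{for all }u\in\mathcal D. \tag{5}$$

Requiring (5) only on $\mathcal D$ strengthens our nonexistence results and makes them independent of the BCs. The LFs that we construct decrease along all classical solutions. The next lemma is the standard parity argument; compare [1, Prop. 9], [3], [6].

**Lemma 3.** *If $V$ is a polynomial LF, then the highest nonzero homogeneous part of $V|_{\mathcal D}$ is a first integral.*

*Proof.* Call this part $F$. Its degree $d$ is even, because $V\ge0$. Replacing $u$ by $tu$ in (5) gives a nonpositive polynomial in $t\in\mathbb R$ of degree at most $d+1$. Since $d+1$ is odd, the coefficient $\mathcal LF(u)$ of $t^{d+1}$ vanishes. ∎

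For $V(u)=\langle u,\mathcal Pu\rangle$, the equation $\mathcal LV=0$ is the equality constraint of [1], restricted to $\mathcal D$. All dimensions below refer to functionals on test functions. Particular BCs may impose further conditions.

## IV. A Reduction to Local First Integrals

### A. Cutting the Domain

A point $c\in J$ divides $J$ into a left interval $J_-$ and a right interval $J_+$. For $F\in\mathscr F_d(J)$ and $u_\pm\in\mathcal D(J_\pm)$, expand

$$F(u_-+u_+)=\sum_{l=0}^dF_l(u_-,u_+),$$

where $F_l$ has degree $l$ in $u_-$ and degree $d-l$ in $u_+$. We call $F_1,\dots,F_{d-1}$ the *cross terms* at $c$.

The functional $F$ is local if and only if its cross terms vanish at every cut. Indeed, $F_l$ determines $K$ on $J_-^l\times J_+^{d-l}$ by polarization. Up to permutation, every point off the diagonal lies in such a set with $0<l<d$.

Let $\mathcal L_\pm$ denote $\mathcal L$ acting on the argument $u_\pm$. These operators commute. Since $q$ does not enlarge supports and is additive on functions with disjoint supports, $\mathcal L$ acts on the expansion as $\mathcal L_-+\mathcal L_+$. In particular, $\mathcal L$ preserves locality.

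**Lemma 4.** *Let $F\in\mathscr F_d(J)$, fix a cut, and let $0<l<d$.*

*(a) If $\mathcal LF=0$ and $F_l$ is the last nonzero cross term, then $F_l(\cdot,u_+)\in\mathscr Z_l(J_-)$ for every $u_+$.*

*(b) If $\mathcal LF=0$, then $\mathcal L_-^{d-l}F_l=0$ and $\mathcal L_+^lF_l=0$.*

*(c) If $\mathcal L^nF=0$, then $\mathcal L_\pm^{d+n}F_l=0$.*

*Proof.* Separating $\mathcal LF=0$ by degree gives

$$\mathcal L_-F_l=-\mathcal L_+F_{l+1},\qquad 0\le l<d.$$

Also $\mathcal L_+F_d=\mathcal L_-F_0=0$, since $F_d$ does not depend on $u_+$ and $F_0$ does not depend on $u_-$. This proves (a), and iteration proves (b).

For (c), put $M=d+n$ and $\tilde F=\sum_lF_l$. Then

$$\mathcal L_-^M\tilde F=\sum_{i<n}\binom Mi(-\mathcal L_+)^{M-i}(\mathcal L_-+\mathcal L_+)^i\tilde F .$$

The right side has degree less than $M$ in $u_-$. The terms $\mathcal L_-^MF_l$ on the left have distinct degrees $M+l$, so each vanishes. The argument for $\mathcal L_+$ is the same. ∎

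### B. Local First Integrals

Let $\mathscr E_k$ be the space of local first integrals of degree $k$ on $\mathbb R$. It is invariant under translations. We call $\kappa\in\mathbb C$ an *exponent* of $\mathscr E_k$ if some nonzero $G$ in its complexification satisfies $G(u(\cdot-t))=e^{\kappa t}G(u)$ for all $u$ and $t$.

**Lemma 5.** *The space $\mathscr E_k$ is finite-dimensional. For every open interval $J$, restriction is a bijection from $\mathscr E_k$ onto the local elements of $\mathscr Z_k(J)$. Moreover:*

*(a) If $q=c_0u^2$, then $\mathscr E_k=\{0\}$.*

*(b) If $q=c_1u(p+\lambda u)$, then $\mathscr E_k$ is spanned by $\int e^{(k+1)\lambda s}u^k\,ds$.*

*(c) If $q=c_2(p-au)(p-bu)$, put $m(z)=(z-a)(z-b)$. Then $\kappa$ is an exponent of $\mathscr E_k$ if and only if there is a nonconstant polynomial $\phi$, of degree at most $k+1$, such that*

$$m\ \text{divides}\ \phi',\qquad \frac{\phi'}{\phi}=\frac{\kappa+(k+1)z}{z}\cdot\frac{m'}{m}-\frac{k+1}{z}. \tag{6}$$

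*Proof.* See the Appendix. ∎

Because $\mathscr E_k$ is finite-dimensional, it is nonzero exactly when it has an exponent.

## V. An Arithmetic Criterion for First Integrals

Let $d_*(q)$ be the least $d$ for which $\mathscr Z_d((0,1))\ne\{0\}$, with $d_*(q)=\infty$ if there is none.

**Theorem 6.** *Let $q$ be a nonzero real quadratic form in $(u,p)$ with constant coefficients.*

*(a) For every $d$ and $J$, the space $\mathscr Z_d(J)$ is finite-dimensional.*

*(b) The least degree is as follows, where $0<j<i$ are coprime integers.*

| Nonlinearity $q$ | $d_*(q)$ |
|---|---|
| $c_1u(p+\lambda u)$ | $1$ |
| $c_2(p-au)^2$ | $2$ |
| $c_2(p-au)(p-bu)$ with $a/b=j/i$ and $j\le i-2$ | $i-1$ |
| $c_2(p-au)(p-bu)$ with $a/b=j/i$ and $j=i-1$ | $i+1$ |
| every other $q$ | $\infty$ |

*(c) A nonzero first integral with a polynomial kernel exists if and only if $q$ is a multiple of $up$ or of $p^2$.*

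*Proof of (a).* We prove by induction on $d$ that, for every $J$, the space $\mathscr Z_d(J)$ is finite-dimensional and restricts injectively to every subinterval. For $d=1$ every functional is local, so Lemma 5 applies.

Assume both properties in degrees below $d$. For $0<l<d$, set

$$\mathscr N_l(J):=\{G\in\mathscr F_l(J):\mathcal L^{d-l}G=0\}.$$

Filtering by the null spaces of the powers of $\mathcal L$ gives

$$\dim\mathscr N_l(J)\le\dim\mathscr Z_l(J)+\dots+\dim\mathscr Z_{d-1}(J)<\infty. \tag{7}$$

Restriction is injective on $\mathscr N_l(J)$, because the last nonzero term of $G,\mathcal LG,\dots$ is a first integral of degree below $d$.

Now let $F\in\mathscr Z_d(J)$. By Lemma 4(b), each cross term $F_l$ lies in the finite-dimensional space $\mathscr N_l(J_-)\otimes\mathscr N_{d-l}(J_+)$. Thus a cross term that vanishes on a pair of subintervals of $J_-$ and $J_+$ vanishes identically.

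The cross terms at two cuts $c<c'$ agree when $u_-$ is supported to the left of $c$ and $u_+$ to the right of $c'$. Hence, if the cross terms vanish at one cut, they vanish at all cuts, and $F$ is local. The map from $F$ to its cross terms at a fixed cut therefore has finite-dimensional range and, by Lemma 5, finite-dimensional null space.

Finally, suppose that $F$ vanishes on a subinterval. Cutting inside that subinterval shows that $F$ is local, and Lemma 5 gives $F=0$.

*Proof of (b).* Choose a nonzero first integral of least degree among all subintervals of $(0,1)$. By Lemma 4(a), it is local. Consequently $d_*(q)=\min\{k:\mathscr E_k\ne\{0\}\}$. Lemma 5(a) and (b) settle the case $c_2=0$, so assume $c_2\ne0$ and consider (6). Divisibility forces $k\ge2$.

If $\kappa=0$, then $\phi$ is a multiple of $(m/z)^{k+1}$. This is a polynomial only if $a=0$, and then divisibility forces $b=0$. Thus

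$$\text{zero is an exponent only if }a=b=0. \tag{8}$$

If $a=b$, then $k=2$, $\kappa=-3a/2$ and $\phi=(z-a)^3$ solve (6), so $d_*=2$.

If $a=0\ne b$, the right side of (6) has a double pole unless $\kappa=0$. By (8), there is no solution.

It remains to treat $ab\ne0$ and $a\ne b$. With $n_a=-\kappa/a$ and $n_b=-\kappa/b$, the differential equation reads

$$\frac{\phi'}{\phi}=\frac{k+1-n_a}{z-a}+\frac{k+1-n_b}{z-b}+\frac{n_a+n_b-k-1}{z}.$$

It has a polynomial solution, necessarily of degree $k+1$, exactly when all three residues are nonnegative integers. In that case $n_a,n_b$ are nonnegative integers, not both zero, with $n_aa=n_bb$. Hence $a/b=j/i$ is a positive rational, and $(n_a,n_b)=(ti,tj)$ for an integer $t\ge1$.

Divisibility requires $\phi'(a)=\phi'(b)=0$. The condition at $a$ fails if the residue there is $1$, and holds if it is at least $2$. It also holds if the residue is $0$, since then $n_a=k+1$ and

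$$\frac{\phi'(a)}{\phi(a)}=\frac{n_a-n_b}{a-b}+\frac{n_b}{a}=\frac{n_aa-n_bb}{a(a-b)}=0.$$

The same applies at $b$. Therefore $\mathscr E_k\neq\{0\}$ if and only if, for some integer $t\ge1$,

$$ti\le k+1\le t(i+j),\qquad k\notin\{ti,tj\}.$$

This forces $k\ge i-1$, and $k=i-1$ is admissible when $j\le i-2$.

When $j=i-1$, the values $k=i-1$ and $k=i$ are excluded for $t=1$, while $t\ge2$ gives $k\ge2i-1\ge i+1$. The value $k=i+1$ is admissible, with $t=1$ if $i\ge3$ and with $t=2$ if $i=2$.

*Proof of (c).* If $F$ has the form (4), then so does each $F_l(\cdot,u_+)$. By Lemma 4(a), a nonzero first integral with a polynomial kernel, of least degree among all subintervals, is therefore local. Call it $G\in\mathscr E_k$.

By (4), $G(u(\cdot-t))$ is a polynomial in $t$ for small $t$, of degree at most $\deg P$. So a power of the generator of translations annihilates $G$, and zero is an exponent. By Lemma 5 and (8), $q$ is a multiple of $up$ or of $p^2$. Conversely, $\int u^2$ and $\int u_s^2$ are first integrals in these two cases. ∎

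Combining the theorem with Lemma 3 gives the following restrictions on global stability tests.

**Corollary 7.** *For any linear part and BCs as in (3), every polynomial LF has degree at least $d_*(q)$. In particular, none exists if $d_*(q)=\infty$. Unless $q$ is a multiple of $up$ or of $p^2$, no polynomial LF of any degree has polynomial kernels.*

**Example.** No PDE (3) with nonlinearity $u^2$, $u_s^2+uu_s$, $u_s^2\pm u^2$ or $u_s^2-3uu_s+u^2$ has a polynomial LF. The nonlinearity $(u_s-u)(u_s-3u)$ conserves $\int e^{-3s}u_s^2\,ds$. For $(u_s-99u)(u_s-101u)$, the first conserved polynomial has degree $100$.

## VI. All First Integrals of a Convective Nonlinearity

Let $q=c_1u(p+\lambda u)$ with $c_1\ne0$. The substitution

$$y=\int_0^se^{\lambda\theta}d\theta,\qquad w=-c_1e^{\lambda s}u \tag{9}$$

turns $u_t=q$ into $w_t=-ww_y$. In this section we use these variables, so that $\mathcal LF(w)=F'(w)[-ww_y]$.

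**Definition 8 (Iterated Integrals of the Graph).** A *letter* is a monomial $x=y^\alpha w^\beta$ with $\alpha,\beta\ge0$. It has *degree* $\beta+1$ and *weight* $\alpha+1$. A *word* $\omega=(x_1,\dots,x_n)$ is a finite sequence of letters, whose degrees and weights add. Define

$$S_\omega(w):=\int_{y_1<\dots<y_n}\prod_{l=1}^nx_l\big(y_l,w(y_l)\big)\big[w(y_l)-y_lw_y(y_l)\big]\,dy_1\cdots dy_n .$$

Put $S_\emptyset=1$, and extend $S$ linearly to combinations of words.

We need three properties of these functionals. First, for a single letter, integration by parts gives

$$S_x(w)=\frac{\alpha+\beta+2}{\beta+1}\int y^\alpha w^{\beta+1}dy. \tag{10}$$

Second, splitting the domain of integration at a cut gives Chen's identity [10],

$$S_\omega(w_-+w_+)=\sum_{\omega=\omega'\omega''}S_{\omega'}(w_-)S_{\omega''}(w_+), \tag{11}$$

where $\omega'\omega''$ denotes concatenation.

Third, let $\mathsf e=w\,\partial/\partial y$ act on letters, and on words by the Leibniz rule. Then

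$$\mathcal LS_\omega=S_{\mathsf e\omega}. \tag{12}$$

To see this, note that for small $t$ the equation $w_t=-ww_y$ moves the graph of $w$ by the shear $(y,w)\mapsto(y+tw,w)$. The shear preserves the form $w\,dy-y\,dw$, and iterated integrals do not depend on the parametrization of the graph. Its only effect on $S_\omega$ is thus to replace each letter $x(y,w)$ by $x(y+tw,w)$. Differentiating at $t=0$ gives (12).

Call $F$ *nilpotent* if $\mathcal L^nF=0$ for some $n$. Each $S_\omega$ is nilpotent, because $\mathsf e$ lowers weight. We now show that these functionals span all the nilpotent ones.

**Proposition 9.** *On every open interval $J$, the $S_\omega$ with $\omega$ of degree $d$ form a basis of the nilpotent elements of $\mathscr F_d(J)$.*

*Proof.* We begin with independence. By (10), the single-letter functionals are independent on every interval. Suppose that $\sum\tau(\omega)S_\omega=0$, and let $n$ be the greatest length that occurs. Insert $w_1+\dots+w_n$, with supports in consecutive disjoint intervals. By (11), the part of positive degree in every $w_l$ is

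$$\sum\tau(x_1,\dots,x_n)\,S_{x_1}(w_1)\cdots S_{x_n}(w_n).$$

Its coefficients must all vanish, a contradiction.

Next, every local $G$ of degree $k$ with $\mathcal L^nG=0$ is a combination of the moments $\int y^\alpha w^k$. For $n=1$ this is Lemma 5(b). For $n>1$, induction shows that $\mathcal LG$ is a combination of the moments $\int y^\alpha w^{k+1}$. Since

$$\mathcal L\int y^{\alpha+1}w^k\,dy=\frac{(\alpha+1)k}{k+1}\int y^\alpha w^{k+1}dy,$$

subtracting moments from $G$ returns us to the case $n=1$.

For a general nilpotent $F$, we use induction on $d$. If $d=1$, then $F$ is local. Let $d>1$ and fix a cut. By Theorem 6(a) and the filtration used in (7), each power of $\mathcal L$ has finite-dimensional null space in each degree. Lemma 4(c) and the induction hypothesis therefore express the sum of the cross terms as a finite sum over nonempty words,

$$\sum\mu(\omega',\omega'')\,S_{\omega'}(w_-)S_{\omega''}(w_+).$$

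The coefficients do not depend on the cut. This follows from independence, on taking $w_-$ to the left of two given cuts and $w_+$ to the right of both.

Now take $w_1,w_2,w_3$ supported in three consecutive intervals. The part of $F(w_1+w_2+w_3)$ of positive degree in all three can be computed from either of the two cuts. Comparing the results with (11) gives

$$\mu(\omega_1\omega_2,\omega_3)=\mu(\omega_1,\omega_2\omega_3)$$

for all nonempty words. Thus $\mu(\omega',\omega'')=\tau(\omega'\omega'')$ depends only on the concatenation. By (11), $F-\sum\tau(\omega)S_\omega$ has no cross terms at any cut. It is local and nilpotent, so it is a combination of single-letter functionals. ∎

**Theorem 10.** *Let $q=c_1u(p+\lambda u)$ with $c_1\ne0$. In the variables (9), the first integrals of degree $d$ are exactly the $S_\tau$, where $\tau$ is a combination of words of degree $d$ with $\mathsf e\tau=0$. Moreover,*

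$$\dim\mathscr Z_d=\frac1{d+1}\binom{2d}{d}.$$

*Proof.* The first claim follows from Proposition 9 and (12).

Let $T_{d,j}$ be the span of the words of degree $d$ and weight $j$. A word of length $n$ corresponds to a pair of compositions of $d$ and $j$ into $n$ parts. Hence

$$\dim T_{d,j}=\sum_n\binom{d-1}{n-1}\binom{j-1}{n-1}=\binom{d+j-2}{d-1}.$$

The operators $\mathsf e$ and $\mathsf f=y\,\partial/\partial w$ make the sum of the $T_{d,j}$ with $d+j$ fixed into a finite-dimensional $\mathfrak{sl}_2$-module. The commutator $[\mathsf e,\mathsf f]$ acts on $T_{d,j}$ as $d-j$.

In any such module, the raising operator is injective on eigenspaces with negative eigenvalue. It maps each eigenspace with eigenvalue $h\geq 0$ onto the one with eigenvalue $h+2$ [12, §11.1]. So $\mathsf e:T_{d,j}\to T_{d+1,j-1}$ is injective for $j>d$ and surjective for $j\le d$. It follows that

$$\dim\mathscr Z_d=\sum_{j=1}^d\left[\binom{d+j-2}{d-1}-\binom{d+j-2}{d}\right]=\binom{2d-1}{d}-\binom{2d-1}{d+1}=\frac1{d+1}\binom{2d}d.\qquad∎$$

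**Example.** The dimensions are $1,2,5,14,42,\dots$. Every quadratic first integral has the form

$$C_0\int e^{3\lambda s}u^2\,ds+C_1\Big(\int e^{2\lambda s}u\,ds\Big)^2. \tag{13}$$

For (1) we have $\lambda=r/6$, so the numerically observed family (2) is the entire solution space. In degree three, products of the classical integrals $\int w^k$ give only three of the five dimensions. One further first integral is

$$\iint_{\eta<y}w(\eta)\,w(y)^2\,d\eta\,dy-\frac29\int y\,w(y)^3\,dy.$$

## VII. Examples

### A. A Stable Family with Arithmetic Lyapunov Degree

For $0<a<1$, consider

$$\begin{aligned}\textbf{PDE:}\quad&u_t=u_{ss}-u_s-u+(u_s-au)(u_s-u),\\ \textbf{BCs:}\quad&u_s(t,0)=u(t,0),\qquad u_s(t,1)=0.\end{aligned} \tag{14}$$

This system belongs to the second-order class of [1]. Its state is recovered from $v=u_{ss}$ by $u(s)=-\int_0^1(1+\min\{s,\theta\})v(\theta)\,d\theta$.

**Theorem 11.** *(a) Let $a\in(0,1)$, and let $k$ be real with $k+1\ge\max\{3/a,\,4/(1-a)\}$. There is a constant $M$ such that every classical solution of (14) satisfies*

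$$\|u(t)\|_{W^{1,k}}\le Me^{-t}\|u(0)\|_{W^{1,k}}. \tag{15}$$

*(b) If $a=j/i$ with $i,j$ odd and coprime, then (14) has a polynomial LF of degree $i-1$, which proves (15) for $k=i-1$. It has none of lower degree.*

*(c) If $a$ is irrational, then (14) has no polynomial LF.*

*Proof.* The nonexistence claims follow from Corollary 7.

For the remaining claims, put $i=k+1$ and $j=ai$. These are real numbers in (a) and the given odd integers in (b). Define

$$\rho(u,p)=|p|^{j-1}|p-u|^{i-j-2},\qquad f(u,p)=\int_0^p(p-\zeta)\rho(u,\zeta)\,d\zeta,$$

and, with $\gamma=\int_0^1\rho(1,\zeta)\,d\zeta>0$,

$$V(u)=\int_0^1e^{-js}f(u,u_s)\,ds+\frac\gamma k|u(0)|^k .$$

In (a), both exponents in $\rho$ are at least $2$, so $\rho$ is $C^1$. In (b), they and $k$ are even nonnegative integers, so $V$ is a polynomial. In both cases $V$ is homogeneous of degree $k$.

For $p\ne0$,

$$f(u,p)=|p|^k\int_0^1(1-t)\,t^{j-1}\,|t-u/p|^{i-j-2}\,dt .$$

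The integral is a positive continuous function of $u/p$, bounded away from zero at infinity. So $V(u)\ge c\,(\|u_s\|_{L_k}^k+|u(0)|^k)$ for some $c>0$. Homogeneity gives the corresponding upper bound, and $V(u)$ is comparable to $\|u\|_{W^{1,k}}^k$.

To compute $V'$, we first note that

$$f_u+jf_p-pf_{pu}=p\rho .$$

Both sides vanish at $p=0$, and their $p$-derivatives agree because $p(\rho_p+\rho_u)=(j-1)\rho$. Also $f_p(u,0)=0$ and $f_p(u,u)=\gamma|u|^{k-2}u$. When we integrate by parts, the boundary terms therefore cancel for $u\in X_B$, leaving

$$V'(u)[h]=-\int_0^1e^{-js}\rho(u,u_s)\,(u_{ss}-u_s)\,h\,ds,\qquad h\in C^1[0,1].$$

Next, put $\Psi=e^{-js}u_s|u_s|^{j-1}|u_s-u|^{i-j}$. By the BCs, $\Psi$ vanishes at both endpoints. Its derivative is

$$\partial_s\Psi=i\,e^{-js}\rho(u,u_s)\,(u_{ss}-u_s)\,(u_s-au)(u_s-u).$$

So the nonlinearity contributes nothing to $\dot V$. Using $V'(u)[u]=kV(u)$, we obtain

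$$\dot V=-\int_0^1e^{-js}\rho(u,u_s)(u_{ss}-u_s)^2\,ds-kV\le-kV .$$

This holds along classical solutions, which gives (15). It also holds at test functions, which gives (5). ∎

For $a\in[1/3,2/3]$, one may take $k=11$ and a single constant $M$, since the bounds on $V$ are uniform for $j\in[4,8]$. Yet every subinterval contains parameters with no polynomial LF, and parameters whose least degree is finite and arbitrarily large. For rational $a$ with even numerator or denominator in lowest terms, we have only the lower bound of Corollary 7.

### B. The Korteweg–de Vries and Kuramoto–Sivashinsky Equations

We return to (1), and to the modified Kuramoto–Sivashinsky equation of [1],

$$u_t=-u_{ssss}-u_{ss}-u(u_s+ru),\qquad u=u_s=0\ \text{ at }s=0,1. \tag{16}$$

In terms of the PDE state, the test of [1, Thm. 13] asks for $\epsilon,\delta>0$ and a self-adjoint PI operator $\mathcal P\succeq\epsilon I$ such that

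$$2\langle\mathcal Pu,Au\rangle\le-\delta\|u\|^2,\qquad\langle\mathcal Pu,q(u,u_s)\rangle=0\qquad\text{for all }u\in X_B. \tag{17}$$

Feasibility implies global exponential stability in $L_2$.

**Proposition 12.** *Let $\lambda=r/6$ for (1) and $\lambda=r$ for (16). Any bounded self-adjoint $\mathcal P\succeq\epsilon I$ satisfying (17) is multiplication by a positive multiple of $e^{3\lambda s}$. For (1), the test is feasible if and only if $0<r<4\sqrt3\,\pi\approx21.77$. For (16), it is feasible whenever $|r|\le1.68$.*

*Proof.* Put $\mu=3\lambda/2$ and $\xi=e^{\mu s}u$, which satisfies the same BCs as $u$. Integration by parts gives

$$\langle e^{3\lambda s}u,Au\rangle=\begin{cases}\mu^3\|\xi\|^2-3\mu\|\xi_s\|^2-\tfrac12\xi_s(0)^2&\text{for (1)},\\[2pt]-\|\xi_{ss}\|^2+(6\mu^2+1)\|\xi_s\|^2-(\mu^4+\mu^2)\|\xi\|^2&\text{for (16)}.\end{cases} \tag{18}$$

By Theorem 10 and the density of $\mathcal D$ in $L_2$, the form $\langle u,\mathcal Pu\rangle$ equals (13). Coercivity gives $C_0>0$.

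To show that $C_1=0$, fix $u\in\mathcal D$ with $\int e^{2\lambda s}u=1$. Let $h_\eta=s^{N-1}\chi(s/\eta)$, where $\chi$ is a smooth cutoff equal to $1$ near $0$. For small $\eta$ we have $h_\eta\in X_B$. As $\eta\to0$,

$$h_\eta\to0\ \text{ in }C^{N-2},\qquad\int_0^1e^{2\lambda s}Ah_\eta\,ds\to(N-1)!.$$

The forms (18) are continuous in $C^{N-2}$. So, evaluated at $u+th_\eta$, the left side of the inequality in (17) tends to an affine function of $t$ with slope $2C_1(N-1)!$. This function is nonpositive on $\mathbb R$, so $C_1=0$.

The multiplier $e^{3\lambda s}$ satisfies the equality in (17), since $u(0)=u(1)=0$. It remains to decide the sign of (18).

For (1), the Poincaré inequality $\|\xi_s\|\ge\pi\|\xi\|$ gives feasibility when $0<\mu<\sqrt3\,\pi$. On $\mathcal D$, the ratio $\|\xi_s\|/\|\xi\|$ has infimum $\pi$ and is unbounded, so no other $\mu$ is feasible. Here $\mu=r/4$.

For (16), $\xi_s$ has mean zero and equal endpoint values, so $\|\xi_{ss}\|\ge2\pi\|\xi_s\|$. Thus $6\mu^2+1<4\pi^2$ suffices, where $\mu=3r/2$. ∎

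The numerical ranges reported in [1] are $[0,4.6098]$ for (1) and $[-0.6500,0.7202]$ for (16). Proposition 12 enlarges both, except that $r=0$ is infeasible for (1).

For $r\ne0$, Corollary 7 shows that neither equation has an LF with polynomial kernels, in any degree. A polynomial parametrization of a coercive $\mathcal P$ can therefore meet the equality constraint only approximately, and a nonzero cubic residual dominates $\dot V$ at large amplitude.

## VIII. Conclusion

We have studied the equality constraint behind polynomial tests of global stability, for scalar 1D PDEs with a constant-coefficient quadratic nonlinearity in $(u,u_s)$. On test functions, the constraint has a finite-dimensional solution space in each degree. When $u_s^2$ is present and the two roots differ, solvability and least degree are determined by the arithmetic of their ratio. For convective nonlinearities, Theorem 10 gives all solutions explicitly, so a semidefinite program can use them as a basis for the leading part of $V$.

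We have not treated variable coefficients or higher derivatives in the nonlinearity, although Lemma 4 holds for these without change. It also remains open whether (14) has a polynomial LF when $a$ is rational with even numerator or denominator.

## Appendix: Proof of Lemma 5

Write $u_n=\partial_s^nu$, and let $D$ be the total derivative in $s$. Let $\ell\in\{0,1,2\}$ be the largest index with $c_\ell\ne0$. Scaling $q$ does not change its first integrals, so we assume $c_\ell=1$.

In parts A and B, $G\ne0$ is a first integral of degree $k$ on $J$ whose density is a polynomial in $u_0,u_1,\dots$ with coefficients smooth in $s$. Part C removes this smoothness assumption.

### A. Bounding the Order

Let $Q$ be the variational derivative of $G$, so that $G=\frac1k\int uQ\,ds$ and $Q\ne0$. We have $\int Qq\,ds=0$ for all test functions. Varying this identity and using the symmetry of $G''$ gives

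$$D_tQ+q_uQ-D(q_pQ)=0,\qquad D_t:=\sum_n(D^nq)\,\partial_{u_n}. \tag{19}$$

With $X:=D_t-q_pD$, this reads

$$XQ=(Dq_p-q_u)\,Q. \tag{20}$$

Regard $Q$ as a polynomial in $u_\ell,u_{\ell+1},\dots$, with coefficients depending on $s$ and on the $u_n$ with $n<\ell$. The operator $X$ preserves this ring of coefficients. Order monomials lexicographically, with higher derivatives taking precedence. For $n\ge\ell$, the Leibniz rule gives

$$Xu_n=D^nq-q_pu_{n+1}=\gamma_nu_\ell u_n+\text{smaller monomials},$$

where

| $\ell$ | $\gamma_\ell$ | $\gamma_n$ for $n>\ell$ |
|---|---|---|
| $0$ | $1$ | $2$ |
| $1$ | $1$ | $n+1$ |
| $2$ | $2$ | $2n$ |

Also, $Dq_p-q_u$ equals $2(\ell-1)u_\ell$ plus an element of the coefficient ring. Let $\prod_{n\ge\ell}u_n^{e_n}$ be the largest monomial in $Q$. Comparing the coefficients of $u_\ell\prod u_n^{e_n}$ in (20) yields

$$\sum_n\gamma_ne_n=2(\ell-1).$$

- For $\ell=0$, this is impossible.
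- For $\ell=1$, it gives $Q=C(s)u^{k-1}$. Then (20) becomes $C'=(k+1)\lambda C$. Conversely, integration by parts shows that $\int e^{(k+1)\lambda s}u^k\,ds$ is a first integral.
- For $\ell=2$, it gives $Q=Q_1(s,u,p)u_2+Q_0(s,u,p)$ with $Q_1\ne0$.

### B. The Flux Equation for $\ell=2$

We first show that $Qq=D\Psi$, where $\Psi(s,u,p)$ is a homogeneous polynomial of degree $k+1$ in $(u,p)$. Subtracting $D\int_0^pQ_1q\,dp$ from $Qq$ leaves a density $R(s,u,p)$ with zero variational derivative. The coefficient of $u_2$ in that derivative gives $R_{pp}=0$, so $R=R_1(s)u^kp+R_0(s)u^{k+1}$. The remaining terms give $R_1'=(k+1)R_0$. Hence $R=D(R_1u^{k+1})/(k+1)$, as required.

The flux $\Psi$ is unique and determines $G$. It satisfies $\Psi_p=Q_1q\ne0$.

From (19) and $D_tq=q_uq+q_pDq$, we obtain $D_t(Qq)=D(q_pQq)$. This says that $D(X\Psi)=0$. Since $X\Psi$ is homogeneous of positive degree, $X\Psi=0$. Writing $\Psi=u^{k+1}\Phi(s,z)$ with $z=p/u$, this becomes

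$$m'\,\Phi_s=zm\,\Phi_z+(k+1)(m-zm')\,\Phi. \tag{21}$$

Multiplication by $m'$ is injective on polynomials in $z$. So (21) forces the $k+2$ coefficients of $\Phi$ to satisfy a linear system of ODEs in $s$ with constant coefficients. The functionals $G$ therefore form a space of dimension at most $k+2$, and the coefficients of $Q$ extend analytically to $\mathbb R$.

The extension of $G$ is a first integral, because the variational derivative of $\mathcal LG$ is analytic in $s$ and vanishes on $J$. Analyticity also makes restriction to any interval injective.

These arguments apply equally to complex coefficients. If $G$ has exponent $\kappa$, then $\Phi=e^{\kappa s}\phi(z)$. Equation (21) and the identity $\Psi_p=Q_1q\neq0$ then give (6), with $\phi$ nonconstant.

Conversely, let $\phi$ satisfy (6). Choose a polynomial $g$ with $g''=\phi'/m$, so that $\deg g\le k$, and put

$$G(u)=\int e^{\kappa s}u^kg(u_s/u)\,ds .$$

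The density is a polynomial in $(u,u_s)$, and its variational derivative is

$$Q=-e^{\kappa s}u^{k-1}\big(\Gamma+g''Dz\big)\ne0,\qquad\Gamma:=(\kappa+kz)g'-kg .$$

Set $\Gamma_0:=(\kappa+(k+1)z)\phi/m$. By (6), $m'\Gamma_0=(k+1)\phi+z\phi'$. Differentiating $m\Gamma_0$ then gives $\Gamma_0'=(\kappa+kz)g''=\Gamma'$. Adding a constant to $g$, we may arrange that $\Gamma=\Gamma_0$. Then

$$Qq=-D\big(e^{\kappa s}u^{k+1}\phi(u_s/u)\big),$$

so $G$ is a first integral with exponent $\kappa$.

### C. Distribution Kernels

Parts A and B prove the lemma for the space $\mathscr E_k^\infty$ of first integrals on $\mathbb R$ with smooth coefficients. Now let $G\in\mathscr Z_k(J)$ be any local first integral, and let $J'$ be an interval with compact closure in $J$.

A compactly supported distribution carried by a linear subspace is a finite sum of transversal derivatives of distributions on that subspace [13, Thm. 2.3.5]. Apply this to the kernel of $G$, after a cutoff. For $u$ supported near $\overline{J'}$, it gives a finite sum

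$$G(u)=\sum_\alpha\langle g_\alpha,\,u_{\alpha_1}\cdots u_{\alpha_k}\rangle,$$

where the $g_\alpha$ are distributions in one variable.

Average $G(u(\cdot-t))$ against a mollifier in $t$. This smooths the $g_\alpha$. The result is still a first integral on $J'$, because $q$ has constant coefficients. These averages lie in the finite-dimensional space $\mathscr E_k^\infty|_{J'}$ and converge pointwise to $G|_{J'}$, so $G|_{J'}$ lies in that space too.

By injectivity of restriction, the corresponding element of $\mathscr E_k^\infty$ does not depend on $J'$. Hence $G$ is its restriction to $J$, and $\mathscr E_k=\mathscr E_k^\infty$. ∎
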